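# Asymptotically Minimax Rejection of Infinitely Many Harmonics in Stable Linear Systems Without a Plant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents an adaptive feedforward controller for an exponentially stable single-input single-output linear plant of unknown order, delay, gain and phase. The disturbance is a finite or infinite sum of sinusoids of known frequencies, with amplitudes in a Sobolev ellipsoid of unknown smoothness $s>1/2$. The error is measured in colored noise with bounded moments. The frequencies must be polynomially separated from each other and from the unit-circle zeros of the plant, a condition met by the harmonics of almost every fundamental frequency. We prove that the residual disturbance tends to zero with probability one, and that its worst-case expected energy over $N$ samples is at most $(C_*+o(1))N^{1/(2s+1)}$, with $C_*$ explicit. For infinitely many frequencies, and Gaussian noise whose spectrum is positive and has a mean value over those frequencies, no causal controller has a smaller constant, even if it knows the plant.

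## I. Introduction

Rotating machinery produces disturbances whose frequencies are known but whose amplitudes are not. Disk drives, helicopter rotors and fans are familiar examples. The path from the actuator to the error is often uncertain as well, and the number of significant harmonics can be large.

The two standard remedies are internal-model feedback [2] and adaptive feedforward cancellation [3]. Within the second family, Shahsavari, Pan and Horowitz [1] treat finitely many sinusoids acting on an unknown noisy plant of known order. Their main theorem, whose proof is sketched, states that the residual converges with probability one to a fixed nonzero fraction of the disturbance. It requires persistent excitation, and it places stability, magnitude and phase conditions on the running plant estimate.

Other work relaxes some of these requirements. Plant and disturbance are estimated together in [4], [5], [6], with analyses based on averaging or on a steady-state approximation. Wang, Pin, Serrani and Parisini [7] remove both prior phase knowledge and persistent excitation for finitely many frequencies, and they treat bounded noise in [8]. For stochastic noise, Li and Weiss [9] handle finitely many unknown frequencies when the plant is known. Liu [10] proves logarithmic tracking cost for unknown minimum-phase plants with known order bounds. Infinitely many frequencies are regulated by Paunonen [11], [12] in a noise-free setting, using a plant model or passivity. We know of no result that determines the optimal cost of rejecting infinitely many harmonics through an unknown plant.

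This paper gives such a result. With a different controller, and under Assumptions A1–A4 below, it strengthens the rejection guarantee of [1] in four respects.

1. The residual tends to zero with probability one, at a polynomial rate.
2. No plant order or condition on the estimates is needed, and the effect of probing on the error dies out.
3. There may be infinitely many frequencies, and they may accumulate at zeros of the plant.
4. For infinitely many frequencies and the Gaussian noise of Theorem 2, the residual energy is asymptotically minimax, including the constant.

Several ingredients are borrowed. Paired probing goes back to Venter [13]. Lai and Robbins [14] and Wei [15] showed for static problems that an unknown slope need not increase the leading cost. Blockwise shrinkage and Gaussian priors on ellipsoids come from the work of Pinsker, Efromovich, Cavalier and Tsybakov; see [16, Ch. 3]. Our probing frequencies form a barycentric spanner [17]. The water-filling form of $C_*$ reflects the relation between minimax filtering and channel capacity [18]; see [19], [20] for related prediction problems on ellipsoids. The contribution here is to attain this constant in closed loop, through a plant that is unknown and need not have a stable inverse.

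Section II states the problem, and Section III collects the tools. Section IV derives the controller and proves the theorems. Section V specializes them to periodic disturbances, and Section VI concludes.

## II. Problem Statement

The controller is added to a loop that is already stable. Let $R(z)=\sum_{i\ge1}g_iz^i$ describe the path from the added input $u$ to the measured error $e$, and let $q^{-1}$ be the unit delay. With $u(k)=0$ for $k<0$,

$$
e(k)=\tilde r(k)+v(k),\qquad \tilde r(k):=R(q^{-1})[u(k)]+r(k). \tag{1}
$$

Here $v$ is noise and $\tilde r$ is the *residual disturbance*. For a complex vector $a$, put

$$
\Phi[a](k):=2\,\mathrm{Re}\sum_{h=1}^{n}a_he^{j\omega_hk},\qquad n\le\infty .
$$

The disturbance is $r=\Phi[\theta]$. We write $R_h:=R(e^{-j\omega_h})$, $\mathbf R:=\mathrm{diag}(R_h)$ and $\mathcal Z:=\{\lambda\in\mathbb R:R(e^{-j\lambda})=0\}$. Frequencies and their distances are taken modulo $2\pi$.

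**A1.** The $g_i$ are real, not all zero, and $g_i=O(\rho^i)$ for some $0<\rho<1$. In particular, $\mathcal Z$ is finite.

**A2.** The noise is $v(k)=\sum_{i\ge0}f_iw(k-i)$ with real $f_i=O(\rho^i)$. The $w(k)$ are real and independent, with mean zero and variance one, and $\sup_kE|w(k)|^p<\infty$ for every $p\geq1$.

**A3.** For some $s>1/2$ and $Q>0$, the vector $\theta$ belongs to
$$\Theta:=\Big\{\theta:\ \sum_hh^{2s}|\theta_h|^2\le Q\Big\}.$$

**A4.** There are $\delta_0>0$ and $1\le\nu<\min(2,2s)$ such that, for every $H\ge1$, the points $\pm\omega_h$ with $h\le H$ are at distance at least $\delta_0H^{-\nu}$ from one another and from $\mathcal Z$.

The controller knows only the frequencies. Its cost is

$$
J_N(\theta):=E\sum_{k=0}^{N-1}\tilde r(k)^2 .
$$

For white noise, $J_N$ is exactly the excess of $E\sum_{k<N} e(k)^2$ over the noise energy.

**Remark 1.** Consider the model of [1], with $R=B/A$, $v=\bar w/A$, stable $A$, and $\bar w$ a multiple of a sequence $w$ as in A2. If there are finitely many distinct frequencies in $(0,\pi)$ and $B$ does not vanish at them, then A1–A4 hold for every $s>1/2$, with $\nu=1$ and a suitable $Q$.

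## III. Mathematical Preliminaries and Notations

The noise spectrum is $S(\omega):=|\sum_if_ie^{-j\omega i}|^2$, and $S_h:=S(\omega_h)$. Define

$$
\bar S:=\limsup_{H\to\infty}\frac1H\sum_{h\le \min(H,n)}S_h,\qquad \alpha:=\frac{s}{2s+1},
$$

$$
C_*:=4s\,\bar S^{\frac{2s}{2s+1}}\Big(\frac{(2s+1)Q}{2s}\Big)^{\frac1{2s+1}}. \tag{2}
$$

Note that $1/4<\alpha<\min(1/2,s/2)$.

The Euclidean and spectral norms are written $\|\cdot\|$. The $\ell^2$ norm of a signal on an interval $\mathcal I$ is $\|\cdot\|_{\mathcal I}$, and $\|X\|_{\rm rms}:=(E\|X\|^2)^{1/2}$. We put $\nabla:=1-q^{-1}$.

The constant $C$ may change from line to line. It may depend on the data in A1–A4, but not on time or on $\theta\in\Theta$. Except in almost sure statements, $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over $\Theta$.

**Lemma 1** (large sieve [21]). *If the frequencies $\lambda_i$ are at mutual distance at least $\delta$, then the matrix $[e^{j\lambda_ik}]$, with $k$ in an interval $\mathcal I$, has squared norm at most $|\mathcal I|+2\pi/\delta$.*

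By A4, a vector $a$ supported on $h\le H$ therefore satisfies

$$
\|\Phi[a]\|_{\mathcal I}^2\le2(|\mathcal I|+CH^\nu)\|a\|^2. \tag{3}
$$

Let $r_{>H}$ be the part of $r$ with $h>H\ge1$. Then

$$
\|r_{>H}\|_{\mathcal I}\le C(|\mathcal I|+H^\nu)^{1/2}H^{-s},\qquad \sum_{h>H}|\theta_h|\le CH^{1/2-s}. \tag{4}
$$

The first bound follows by applying (3) to each range $2^iH<h\le2^{i+1}H$ and summing, since $\nu<2s$. The second is the Cauchy–Schwarz inequality.

**Lemma 2** (Fuk–Nagaev inequality [22]). *For each $p>2$ there is $C_p$ such that independent, real, centered variables $X_i$ satisfy, for all $x>0$,*

$$
P\Big(\Big|\sum X_i\Big|>x\Big)\le C_px^{-p}\sum E|X_i|^p+2\exp\Big(-\frac{x^2}{C_p\sum EX_i^2}\Big).
$$

The bound passes to mean-square convergent series. The next lemma shows that James–Stein shrinkage tolerates a small multiplicative model error.

**Lemma 3.** *Let $\vartheta,\xi,\beta$ be complex vectors, let $\sigma,d,\Delta\ge0$, and let $\|\Lambda-I\|\le\varepsilon\le1/4$. Suppose that*

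$$
|\|\xi\|-\sigma|\le\Delta,\quad |d-\sigma|\le\Delta,\quad |\vartheta^*\xi|\le\Delta\|\vartheta\|,\quad\|\beta\|\le\Delta .
$$

*Put $z=\Lambda\vartheta+\xi+\beta$ and $\lambda=(1-d^2/\|z\|^2)_+$, with $\lambda=0$ if $z=0$. Then, with an absolute constant $C$ and the convention $0/0=0$,*

$$
\|\vartheta-\lambda\Lambda^{-1}z\|\le(1+C\varepsilon)\frac{\|\vartheta\|\sigma}{\sqrt{\|\vartheta\|^2+\sigma^2}}+C\Delta .
$$

*Proof.* Put $T=\|\vartheta\|$, $Y=(T^2+\sigma^2)^{1/2}$ and $\varrho=T\sigma/Y$. The vector to be bounded is
$$x=(1-\lambda)\vartheta-\lambda\Lambda^{-1}(\xi+\beta),$$
and $\|\Lambda^{-1}-I\|\le2\varepsilon$. If $Y\le16\Delta$, then $\|x\|\le C\Delta$.

Otherwise $|\|\vartheta+\xi\|^2-Y^2|\le2(T+\sigma)\Delta+\Delta^2\le3Y\Delta$. Hence $|\|z\|-Y|\le\varepsilon T+4\Delta\le Y/2$, and

$$
\Big|\frac d{\|z\|}-\frac\sigma Y\Big|\le\frac{2(\varepsilon\varrho+5\Delta)}Y .
$$

Let $\lambda_0=1-\sigma^2/Y^2$. Since $y\mapsto(1-y^2)_+$ is 2-Lipschitz, $|\lambda-\lambda_0|\le C(\varepsilon\varrho+\Delta)/Y$.

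The identity $(1-\lambda_0)^2T^2+\lambda_0^2\sigma^2=\varrho^2$ shows that $x_0:=(1-\lambda_0)\vartheta-\lambda_0\xi$ has norm at most $\varrho+2\Delta$. It also gives $\lambda_0\sigma\le\varrho$. Finally,

$$
x-x_0=(\lambda_0-\lambda)(\vartheta+\Lambda^{-1}\xi)-\lambda_0(\Lambda^{-1}-I)\xi-\lambda\Lambda^{-1}\beta,
$$

and each term has norm at most $C(\varepsilon\varrho+\Delta)$. ∎

## IV. Adaptive Control Synthesis

### A. Error Dynamics

Time is divided into *stages* $[t_m,t_{m+1})$, with $t_0=0$. Stage $m$ consists of $K$ *rounds*, each made of two *slots* of length $\ell$. Its parameters are

$$
K=\lceil\log^2(t_m+10)\rceil,\quad D=K^2,\quad b=\Big\lceil\frac{t_m+1}{K^5}\Big\rceil,\quad\ell=KDb,
$$

$$
L_m=2K\ell,\qquad t_{m+1}=t_m+L_m,\qquad n_m=\min\big(n,\lceil\sqrt{t_m+1}\rceil\big).
$$

We usually omit the stage index, and **we write $t$ for $t_{m+1}$**. The projection onto the coordinates $h\le n_m$ is $P_m$. The notation $\tilde O(X)$ means $O(X\log^Ct)$. As $m\to\infty$,

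$$
t\sim t_m,\quad b\sim t/K^5,\quad \ell\sim t/K^2,\quad n_m^\nu=o(b),\quad\|\theta-P_m\theta\|=O(t^{-s/2})=o(t^{-\alpha}). \tag{5}
$$

Since $t_{m+1}+1\ge(1+2/K)(t_m+1)$, we have $m=O(\log^3t)$. Hence there are $\tilde O(1)$ slots before time $t$, and $\sum_{m\ge1}t_m^{-\delta}<\infty$ for every $\delta>0$.

For a sequence indexed by stages, define the running average

$$
\bar X_m:=\frac1t\sum_{i\le m}L_iX_i .
$$

For $0\le\gamma<1$,

$$
\sum_{i\le m}L_it_{i+1}^{-\gamma}\le \frac{t^{1-\gamma}}{1-\gamma}. \tag{6}
$$

Thus averaging preserves the orders $O(t^{-\gamma})$, $\tilde O(t^{-\gamma})$ and $o(t^{-\gamma})$.

The input is switched smoothly. Let $\kappa$ be the $D$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$, and let $\chi(k)=\sum_{i\le k}\kappa(i)$. Then $\chi(k)=0$ for $k<0$ and $\chi(k)=1$ for $k\ge Db-D$.

Let $W$ be the convolution of $\kappa$ with the uniform distribution on $\{Db,\dots,\ell-Db-1\}$. This window has sum one and is supported in $[Db,\ell)$. With $\ell'=\ell(1-2/K)$, the convolution structure gives

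$$
\|\nabla^p\chi\|_\infty\le(2/b)^p\ \ (1\le p\le D),\qquad 0\le W\le1/\ell',\qquad\|\nabla W\|_1\le2/\ell', \tag{7}
$$

$$
\Big|\sum_kW(k)e^{j\omega k}\Big|\le\Big|\frac{\sin(b\omega/2)}{b\sin(\omega/2)}\Big|^D\le2^{-D}\qquad(2\pi/b\le|\omega|\le\pi). \tag{8}
$$

Each slot has a *command vector* $a$ supported on $h\le n_m$. Let $k_0$ be the start of the slot, and let $a^-$ be the preceding command, initially zero. During the slot the controller applies

$$
u(k)=\Phi[a^-](k)+\chi(k-k_0)\,\Phi[a-a^-](k) \tag{9}
$$

and accumulates

$$
y_h=\sum_kW(k-k_0)e(k)e^{-j\omega_hk}\quad(h\le n_m),\qquad y_h=0\quad(h>n_m). \tag{10}
$$

By Lemma 1, (5) and (7), the linear map (10) has norm at most $C\ell^{-1/2}$. Let $\xi$ denote its value on $v$.

The commands defined below satisfy $|a_h|\le C4^K$ on every sample path. In particular, finitely many initial stages can always be absorbed into the constants.

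**Lemma 4.** *In every slot of stage $m$,*

$$
y=P_m\theta+\mathbf Ra+\xi+\zeta,\qquad\|\zeta\|\le C\ell^{-1/2}, \tag{11}
$$

*and*

$$
\tilde r(k)=\Phi[P_m\theta+\mathbf Ra](k)-(1-\chi(k-k_0))\Phi[\mathbf R(a-a^-)](k)+r_{>n_m}(k)+\tau(k), \tag{12}
$$

*where $|\tau(k)|\le o(1)\|\mathbf R(a-a^-)\|+C/t$. Moreover, $|R_h|\ge t^{-C}$ for $h\le n_m$.*

*Proof.* Let $m$ be large. Call a term negligible if it is $O(t^{-p})$ for every $p$. Since $D=K^2$, the quantities $C^K\rho^D$ and $C^K2^{-D}$ are negligible. So is the effect of inputs more than $D$ samples old.

On the support of the window, the last $D$ inputs agree with $\Phi[a]$. There $\tilde r=\Phi[\theta+\mathbf Ra]$ up to a negligible term. Choose $\gamma$ with
$$\max\{1/2,\,1/(2s)\}<\gamma<1/\nu,$$
and put $H=t^\gamma\ge n_m$. The frequencies $\pm\omega_l$ with $l\le H$ are $2\pi/b$-separated. By (8), they contribute $\theta_h+R_ha_h$ to $y_h$, up to a negligible term. By (4), the norm of $r_{>H}$ on the slot is at most $Ct^{1/2-s\gamma}\le C$. This proves (11).

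For (12), factor

$$
R(z)=R^\circ(z)\prod_{i=1}^{n_z}(1-e^{j\lambda_i}z),
$$

where the $\lambda_i$ list $\mathcal Z$ with multiplicity. The function $R^\circ$ is analytic in $|z|<1/\rho$ and has no zero on the unit circle. Let $\delta_h=\min(1,\mathrm{dist}(\omega_h,\mathcal Z))$, with $\delta_h=1$ if $\mathcal Z$ is empty. For $h\le n_m$ we have $\delta_h\ge n_m^{-\nu}/C$. Hence $|R_h|\ge\delta_h^{n_z}/C\ge t^{-C}$.

Substituting $q^{-1}=1-\nabla$ in each factor gives

$$
R(e^{-j\omega_h}q^{-1})=R_h\prod_{i=0}^{n_z}(1+G_i\nabla),
$$

where each $G_i$ is a time-invariant filter of $\ell^\infty$ gain at most $C/\delta_h$. For $i\ge1$, $G_i$ is the scalar $e^{j(\lambda_i-\omega_h)}/(1-e^{j(\lambda_i-\omega_h)})$. For the factor $R^\circ$, use $q^{-p}-1=-(1+\dots+q^{-(p-1)})\nabla$ and the exponential decay of its coefficients.

Expand the product and use (7) together with $b\delta_h\ge1$. For all $k$, this gives

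$$
\big|R(q^{-1})[\chi(k-k_0)e^{j\omega_hk}]-R_h\chi(k-k_0)e^{j\omega_hk}\big|\le\frac{C|R_h|}{b\delta_h}. \tag{13}
$$

Formula (9) also holds for the $D$ samples before $k_0$, so it can be extended to the whole past with negligible error.

The frequencies with $h\le n_m$ are $\delta_0n_m^{-\nu}$-separated from each other and from each zero. Therefore $\sum_{h\le n_m}\delta_h^{-2}\le Cn_m^{2\nu}$. Summing (13) by Cauchy–Schwarz bounds the transient by $Cn_m^\nu b^{-1}\|\mathbf R(a-a^-)\|$, and (5) completes the proof. ∎

### B. Parameter Adaptation Algorithm

About $N^{1/(2s+1)}$ harmonics matter by time $N$, so even a constant probing cost per harmonic would change $C_*$. We therefore probe at most $D$ frequencies at a time and interpolate. Weights $U_h$ turn absolute accuracy into relative accuracy near the zeros of the plant.

Throughout stage $m$, a feedforward vector $c_m$ is held fixed, with $c_0=0$. At the start of the stage, set $U_h=1$ for $h\le n_m$. Each round has three steps.

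1. Form $\psi_h=U_h^{-1}(e^{-j\omega_h},\dots,e^{-jD\omega_h})\in\mathbb C^D$. Among these vectors, select a basis $\{\psi_l:l\in\mathcal N\}$ of their span with maximal Gram determinant, breaking ties by a fixed rule. Then $|\mathcal N|\le D$, and Cramer's rule gives
$$
\psi_h=\sum_{l\in\mathcal N}\mu_{hl}\psi_l,\qquad|\mu_{hl}|\le1. \tag{14}
$$

2. Let $A=K^4\ell^{-1/2}$. Define the probe $\eta$ by $\eta_l=A/U_l$ for $l\in\mathcal N$ and $\eta_l=0$ otherwise. Command $c_m+\eta$ in the first slot and $c_m-\eta$ in the second. From the two measurements, form $d=(y^+-y^-)/2$.

3. For $h\le n_m$, compute
$$
\hat R_h=\frac{U_h}A\sum_{l\in\mathcal N}\mu_{hl}d_l,\qquad\text{then}\qquad U_h\leftarrow\min\big(1,\,|\hat R_h|+U_h/2\big). \tag{15}
$$

A weight is at most halved in one round, so $U_h\ge2^{-K}$ throughout.

Let $M_m$ be the maximum of $\sqrt\ell\,|\xi_h|$ over the slots of stage $m$ and over $h\le n_m$. Let $\mathcal G_m$ be the event $\{M_m\le K\}$.

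**Lemma 5.**

*(a) For every $p\ge1$, $P(\mathcal G_m^c)=O(t^{-p})$ and $EM_m^p=O(K^p)$.*

*(b) All weights of stage $m$, including the final ones, satisfy $|R_h|\le C(1+M_m)U_h$. Every probe satisfies $\|\mathbf R\eta\|_{\rm rms}=\tilde O(t^{-1/2})$.*

*(c) For large $m$, on $\mathcal G_m$, the final values satisfy $|\hat R_h/R_h-1|\le10/K$ and $U_h\le5|R_h|$ for all $h\le n_m$.*

*Proof.* By (7) and A2, $\sqrt\ell\,\xi_h$ is a linear combination of the $w(k)$ with deterministic coefficients. These have modulus at most $C\ell^{-1/2}$ and squared sum at most $C$. Apply Lemma 2 to the real and imaginary parts. For every $p>2$, a union bound gives

$$
P(M_m>x)\le C_pKn_m\big(\ell^{1-p/2}x^{-p}+e^{-x^2/C_p}\big).
$$

Taking $x=K$, and integrating over $x\ge K$, proves (a).

Next, $R_h/U_h$ differs from $(g_1,\dots,g_D)\cdot\psi_h$ by at most $C2^K\rho^D$. By (11), $|d_l-AR_l/U_l|\le(M_m+C)\ell^{-1/2}$ for $l\in\mathcal N$. With the weights in force during the round, (14) and (15) give

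$$
|\hat R_h-R_h|\le\varepsilon U_h,\qquad\varepsilon:=(M_m+C)/K^2. \tag{16}
$$

It follows that $|R_h|\le(1+2\varepsilon)(|\hat R_h|+U_h/2)$. Since also $|R_h|\le C$, the first claim of (b) holds. Consequently $\|\mathbf R\eta\|\le C\sqrt D\,A(1+M_m)$, and (a) gives the second claim.

On $\mathcal G_m$ and for large $m$, we have $\varepsilon\le2/K\le1/4$. The weight after a round is then at most $|R_h|+\frac34U_h$. After $i$ rounds it is at most $4|R_h|+(3/4)^i$. For $i\ge K-1$ this is at most $5|R_h|$, because $|R_h|\ge t^{-C}$. Applying (16) in the last round proves (c). ∎

### C. Control Synthesis

Partition the harmonic indices into *blocks*

$$
B=\{h:\ i\le\log^2h<i+1\},\qquad i=0,1,\dots,
$$

discarding the empty ones. The ratio of the largest to the smallest index in a block is at most $3$ and tends to one. Only $\tilde O(1)$ blocks meet $\{h\le n_m\}$. A subscript $B$ restricts a vector to $B$, and $S_B:=\sum_{h\in B}S_h$.

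Let $y_m$ be the mean of the $2K$ measurements of stage $m$, and let $d_m$ be the mean of its $K$ half-differences. At the end of the stage, use the final $\hat R_h$ and $U_h$ to compute, on the coordinates $h\le n_m$,

$$
z=\bar y_m-\mathrm{diag}(\hat R_h)\,\bar c_m,\qquad\hat\theta_B=\Big(1-\frac{\|\bar d_{m,B}\|^2}{\|z_B\|^2}\Big)_+z_B, \tag{17}
$$

with $\hat\theta_B=0$ if $z_B=0$. The next feedforward vector is

$$
c_{m+1,h}=\begin{cases}-\hat\theta_h/\hat R_h,&\text{if }h\le n_m,\ \hat R_h\ne0\text{ and }|\hat\theta_h/\hat R_h|\le t/U_h,\\0,&\text{otherwise.}\end{cases} \tag{18}
$$

This completes the controller. Its commands obey $|a_h|\le(t_m+K^4)2^K\le C4^K$, as required in Section IV-A.

The half-differences in (17) supply the unknown noise level. To make this precise, let $\xi_m$ and $\xi'_m$ be formed from the slot vectors $\xi$ in the same way that $y_m$ and $d_m$ are formed from $y$.

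**Lemma 6.** *There are deterministic $\sigma_B\ge0$, depending on $m$, with $\sigma_B^2\le(1+o(1))S_B/t$ uniformly in $B$, such that*

$$
E\big(\|\bar\xi_{m,B}\|-\sigma_B\big)^2\le C/t,\qquad E\big(\|\bar\xi'_{m,B}\|-\sigma_B\big)^2\le C/t .
$$

*Also, $E|\vartheta^*\bar\xi_m|^2\le C\|\vartheta\|^2/t$ for every deterministic $\vartheta$.*

*Proof.* The vector $\bar\xi_m$ is the sum of $(\ell/t)\xi$ over all slots before $t$, each with its own $\ell$. The norm bound for (10) and Cauchy–Schwarz show that the linear map $w\mapsto\bar\xi_m$ has norm at most $Ct^{-1/2}$. This gives the last claim.

It also shows that $X:=\|\bar\xi_{m,B}\|^2$ equals $w^T\Xi w$ for a real positive semidefinite $\Xi$ of finite rank with $\|\Xi\|\le C/t$. By independence and bounded fourth moments,

$$
\mathrm{Var}\,X\le C\,\mathrm{tr}\,\Xi^2\le (C/t)\,EX .
$$

Hence $E(\sqrt X-\sqrt{EX})^2\le C/t$.

To evaluate $EX$, write $\bar\xi_{m,h}=\sum_kV_h(k)v(k)e^{-j\omega_hk}$. Here $V_h$ is a sum of $\tilde O(1)$ disjointly supported windows, each scaled by its $\ell/t$. By (7),

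$$
\|V_h\|^2\le\frac1{t^2}\sum_{i\le m}\frac{L_i}{1-2/K_i}=\frac{1+o(1)}t,\qquad\|\nabla V_h\|=\tilde O(1/t).
$$

Let $\Gamma$ be the autocovariance of $v$. Then

$$
E|\bar\xi_{m,h}|^2=\sum_i\Gamma(i)e^{-j\omega_hi}\Big(\|V_h\|^2-\tfrac12\|V_h(\cdot+i)-V_h\|^2\Big)=S_h\|V_h\|^2+\tilde O(t^{-2}),
$$

because $\|V_h(\cdot+i)-V_h\|\le|i|\,\|\nabla V_h\|$ and $\sum i^2|\Gamma(i)|<\infty$.

Put $\sigma_B^2=\sum_{h\in B,\,h\le n_m}S_h\|V_h\|^2$. Since $n_m=O(\sqrt t)$, we obtain $|EX-\sigma_B^2|\le C/t$, and the first claim follows.

For $\bar\xi'_m$ the windows carry alternating signs. This changes neither $\|V_h\|$ nor any of the bounds. ∎

Define the *residual vector* and a benchmark for its size:

$$
x_m:=P_m\theta+\mathbf Rc_m,\qquad\varrho(t)^2:=\sum_{B:\,S_B>0}\frac{\|\theta_B\|^2S_B}{S_B+t\|\theta_B\|^2}.
$$

The second formula is used for all real arguments $t\ge0$.

**Lemma 7.** *We have $\varrho(t)\le Ct^{-\alpha}$ and $\|x_{m+1}\|_{\rm rms}\le\varrho(t)+o(t^{-\alpha})$.*

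*Proof.* Let $H=t^{1/(2s+1)}$. The blocks that meet $[1,H]$ contribute at most $CH/t$ to $\varrho^2$. The others contribute at most $QH^{-2s}$. This proves the first bound.

The probes cancel in $y_m$. By (6), (11) and Lemma 5(b),

$$
\|\bar y_m-\bar x_m-\bar\xi_m\|_{\rm rms}+\|\bar d_m-\bar\xi'_m\|_{\rm rms}=\tilde O(t^{-1/2}). \tag{19}
$$

Let $m$ be large and work on $\mathcal G_m$. The matrix $\Lambda=\mathrm{diag}(\hat R_h/R_h)_{h\le n_m}$ satisfies $\|\Lambda-I\|\le10/K$. Since $\mathbf R\bar c_m=\bar x_m-\bar P_m\theta$, we have the exact identity $z=\Lambda P_m\theta+\bar\xi_m+\beta$, where

$$
\beta=(I-\Lambda)\bar x_m+(\bar y_m-\bar x_m-\bar\xi_m)-\Lambda(P_m-\bar P_m)\theta. \tag{20}
$$

The model error $I-\Lambda$ in (20) multiplies only the past residual. This is why a slowly converging plant estimate is enough. By (5) and (6), the last term of (20) has norm $o(t^{-\alpha})$.

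Apply Lemma 3 in each block, restricted to $h\le n_m$. Take $\vartheta=(P_m\theta)_B$, $d=\|\bar d_{m,B}\|$, $\sigma=\sigma_B$ and

$$
\Delta_B=\big|\|\bar\xi_{m,B}\|-\sigma_B\big|+\big|\|\bar d_{m,B}\|-\sigma_B\big|+\frac{|\vartheta^*\bar\xi_{m,B}|}{\|\vartheta\|}+\|\beta_B\|,
$$

where the third term is omitted if $\vartheta=0$. There are $\tilde O(1)$ blocks, so Lemma 6, (19) and (20) give

$$
\Big(E\,1_{\mathcal G_m}\sum_B\Delta_B^2\Big)^{1/2}\le\frac CK\|\bar x_m\|_{\rm rms}+o(t^{-\alpha}).
$$

The leading term of Lemma 3 is nondecreasing in both $\|\vartheta\|$ and $\sigma$. Combining the blocks by Minkowski's inequality, we get

$$
\|P_m\theta-\Lambda^{-1}\hat\theta\|\le(1+o(1))\varrho(t)+C\Big(\sum_B\Delta_B^2\Big)^{1/2}. \tag{21}
$$

Without the size test in (18), the left side of (21) would equal $\|P_m\theta+\mathbf Rc_{m+1}\|$. If the test rejects coordinate $h$, then Lemma 5(c) gives $|R_h\hat\theta_h/\hat R_h|>t/5\ge2|\theta_h|$. Setting $c_{m+1,h}=0$ then reduces the error in that coordinate. So (21) bounds $\|P_m\theta+\mathbf Rc_{m+1}\|$ in either case. By (5), replacing $P_m$ with $P_{m+1}$ adds $o(t^{-\alpha})$.

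Off $\mathcal G_m$, (18) and Lemma 5(b) give $\|x_{m+1}\|\le Ct^2(1+M_m)$. By Lemma 5(a) and Cauchy–Schwarz, this event contributes $O(1/t)$ to the rms norm. Therefore

$$
\|x_{m+1}\|_{\rm rms}\le\varrho(t)+\frac CK\|\bar x_m\|_{\rm rms}+o(t^{-\alpha}). \tag{22}
$$

Let $Y_m=\max_{i\le m}t_{i+1}^\alpha\|x_i\|_{\rm rms}$. By (6), $\|\bar x_m\|_{\rm rms}\le2Y_mt^{-\alpha}$. For large $m$, (22) thus gives $Y_{m+1}\le\max(Y_m,\,C+Y_m/2)$. Hence $Y_m$ is bounded, uniformly over $\Theta$, and the middle term of (22) is $o(t^{-\alpha})$. ∎

**Theorem 1.** *Under A1–A4, the controller defined by (9), (10), (15), (17) and (18) has the following properties.*

1. *With probability one, for every $\delta>0$,*
$$
\tilde r(k)=O\big(k^{-\frac{2s-1}{8s+4}+\delta}\big).
$$
*If $n<\infty$, then $\tilde r(k)=O(k^{-1/2+\delta})$.*

2. *With probability one, the end-of-stage estimates satisfy $\max_{h\le n_m}|\hat R_h/R_h-1|\to0$.*

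3. *If $\inf_h|R_h|>0$, then with probability one $u(k)+\Phi[\mathbf R^{-1}\theta](k)\to0$, and $u$ is bounded.*

4. *With $C_*$ given by (2),*
$$
\limsup_{N\to\infty}\ N^{-\frac1{2s+1}}\sup_{\theta\in\Theta}J_N(\theta)\le C_* .
$$

*Proof.* The function $\varrho(t)^2$ is nonincreasing and $t\varrho(t)^2$ is nondecreasing. Hence $\varrho(t_m)\le(1+o(1))\varrho(t)$. By (5) and Lemmas 5(b) and 7, every slot of stage $m$ satisfies

$$
\|P_m\theta+\mathbf Ra\|_{\rm rms}\le\varrho(t)+o(t^{-\alpha}),\qquad\|\mathbf R(a-a^-)\|_{\rm rms}\le Ct^{-\alpha}. \tag{23}
$$

*Claims 1–3.* A vector $a$ supported on $h\le n_m$ satisfies $|\Phi[a]|\le2\sqrt{n_m}\|a\|$. A stage has $2K$ slots, so (4), (12) and (23) give

$$
\Big\|\max_{t_m\le k<t}|\tilde r(k)|\Big\|_{\rm rms}\le\tilde O(\sqrt{n_m}\,t^{-\alpha})+2\sum_{h>n_m}|\theta_h|=\tilde O(t^{1/4-\alpha}). \tag{24}
$$

We have $\alpha-1/4=(2s-1)/(8s+4)$, and $\sum_{m\ge1} t_m^{-\delta}<\infty$. Markov's inequality and the Borel–Cantelli lemma give the first rate.

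If $n<\infty$, the middle expression of (24) is $\tilde O(t^{-\alpha})$. In that case A3 and A4 hold for arbitrarily large $s$, and the controller does not depend on $s$. This gives the second rate.

Claim 2 follows from Lemma 5(a), Lemma 5(c) and the Borel–Cantelli lemma.

For claim 3, note that $u+\Phi[\mathbf R^{-1}\theta]$ is a convex combination of $\Phi[\mathbf R^{-1}(\theta+\mathbf Ra)]$ and $\Phi[\mathbf R^{-1}(\theta+\mathbf Ra^-)]$. When $\mathbf R^{-1}$ is bounded, this signal obeys the bound (24) as well, and $\Phi[\mathbf R^{-1}\theta]$ is bounded.

*Claim 4.* Apply (3) and (4) to the terms of (12). The second term is supported on at most $Db=\ell/K$ samples. For a slot $\mathcal I$, we therefore obtain

$$
\frac{\|\tilde r\|_{\mathcal I}}{\sqrt{2\ell}}\le(1+o(1))\|P_m\theta+\mathbf Ra\|+o(1)\|\mathbf R(a-a^-)\|+o(t^{-\alpha}).
$$

By (23), the expected energy of stage $m$ is at most $2L_m\big(\varrho(t)^2+o(t^{-2\alpha})\big)$. Sum over the stages that begin before $N$. The last one ends at time $(1+o(1))N$, and $1-2\alpha=1/(2s+1)$. Thus

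$$
\begin{aligned}
J_N(\theta)&\le2\int_0^N\varrho(t')^2\,dt'+o\big(N^{\frac1{2s+1}}\big)\\
&=2\sum_{B:\,S_B>0}S_B\log\Big(1+\frac{N\|\theta_B\|^2}{S_B}\Big)+o\big(N^{\frac1{2s+1}}\big).
\end{aligned} \tag{25}
$$

Let $\Psi(y)=y-1-\log y$. For $X\ge0$ and $y>0$, we have $\log(1+X)\le yX+\Psi(y)$. Let $h_B$ be the smallest index of $B$. For $H\ge2$, use $y=\min(1,(h_B/H)^{2s})$ in block $B$. The sum in (25) is then at most

$$
NQH^{-2s}+\sum_BS_BF(h_B/H),\qquad F(x):=\Psi(\min(1,x^{2s})).
$$

The function $F$ is nonincreasing, has a logarithmic singularity at zero, and satisfies $\int_0^\infty F=4s^2/(2s+1)$.

Fix $0<\delta<1$. For all but finitely many $h$, the block containing $h$ has $h_B\ge(1-\delta)h$. Also $\sum_{l\le h}S_l\le(\bar S+\delta)h+C_\delta$. Summation by parts gives

$$
\sum_BS_BF(h_B/H)\le\frac{\bar S+\delta}{1-\delta}\cdot\frac{4s^2}{2s+1}\,H+O_\delta(\log H).
$$

Take $H=xN^{1/(2s+1)}$ with $x>0$ fixed. Let $N\to\infty$ and then $\delta\to0$. The limit superior in claim 4 is at most

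$$
2Qx^{-2s}+\frac{8s^2}{2s+1}\bar Sx .
$$

If $\bar S>0$, the choice $x^{2s+1}=(2s+1)Q/(2s\bar S)$ gives $C_*$. If $\bar S=0$, let $x\to\infty$. ∎

The next theorem shows that knowledge of the plant cannot lower this constant.

**Theorem 2.** *Assume A1–A4 with $n=\infty$. Suppose that $w$ is Gaussian, that $S$ is everywhere positive, and that the limit superior defining $\bar S$ is a limit. Then*

$$
\lim_{N\to\infty}N^{-\frac1{2s+1}}\inf\,\sup_{\theta\in\Theta}J_N(\theta)=C_* .
$$

*The infimum is over all causal error-feedback controllers, including randomized ones and ones that know $R$, $S$, $s$, $Q$ and $N$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, recall that $R$ is strictly causal. By induction on (1), $\hat r(k):=-R(q^{-1})[u(k)]$ is a function of the controller's random seed and of $r(i)+v(i)$, $0\le i<k$. Thus $J_N$ is the cumulative squared error of a predictor of $r$.

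*The prior.* Fix $0<\delta<1$; constants may now depend on $\delta$. Let

$$
H^{2s+1}=(1-\delta)\frac{(2s+1)QN}{2s\bar S},\qquad\mathcal H=\{h:\delta H\le h<H\}.
$$

Set $\theta_h=0$ outside $\mathcal H$. For $h\in\mathcal H$, let the $\theta_h$ be independent circular complex Gaussian variables, independent of the noise and the seed, with

$$
E|\theta_h|^2=S_hX_h/N,\qquad X_h:=(H/h)^{2s}-1 .
$$

Since $\bar S$ is a limit, every continuous function $F$ on $[\delta,1]$ satisfies

$$
\frac1H\sum_{h\in\mathcal H}S_hF(h/H)\to\bar S\int_\delta^1F. \tag{26}
$$

In particular, $E\sum h^{2s}|\theta_h|^2\le(1-\delta+o(1))Q$. The summands are independent exponential variables with means at most $C/H$. Chernoff's bound gives $P(\theta\notin\Theta)\le e^{-H/C}$ for large $N$.

*The information matrix.* Use the real coordinates $\vartheta_h=\sqrt2(\mathrm{Re}\,\theta_h,\mathrm{Im}\,\theta_h)$, whose prior covariance is $(S_hX_h/N)I_2$. Then $r(k)=\phi(k)^T\vartheta$, where $\phi_h(k)=\sqrt2(\cos\omega_hk,-\sin\omega_hk)$.

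Let $\Sigma_k$ be the covariance matrix of $v$ on $\mathcal I=[0,k)$, and let $r_{\mathcal I}$ be the restriction of $r$ to $\mathcal I$. The information matrix $\mathcal F_k$ is defined by $\vartheta^T\mathcal F_k\vartheta=r_{\mathcal I}^T\Sigma_k^{-1}r_{\mathcal I}$.

Let $\psi$ be the sequence with Fourier transform $S^{-1/2}$. It decays exponentially, since $S$ is positive and real analytic. Cauchy–Schwarz in the frequency domain gives

$$
\vartheta^T\mathcal F_k\vartheta=\sup_{a\ne0}\frac{(a^Tr_{\mathcal I})^2}{a^T\Sigma_ka}\le\|\psi*(1_{\mathcal I}r)\|^2 .
$$

Moreover,

$$
\|\psi*(1_{\mathcal I}r)-1_{\mathcal I}(\psi*r)\|\le\|r\|_\infty\sum_i|\psi(i)|\sqrt{2|i|}\le C\sqrt H\,\|\theta\| .
$$

The signal $\psi*r$ has amplitudes $\theta_h/\sqrt{S_h}$, so (3) applies to it. For $k\le N$, we conclude that

$$
\mathcal F_k\preceq(\sqrt k+CH^{\nu/2})^2\,\mathrm{diag}(S_h^{-1}I_2)\preceq(k+\varepsilon_NN)\,\mathrm{diag}(S_h^{-1}I_2),
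$$

where $\varepsilon_N\to0$ because $H^\nu=o(N)$.

*The Bayes risk.* In a Gaussian linear model, the posterior precision is the prior precision plus $\mathcal F_k$. Every predictor therefore has cumulative Bayes risk at least

$$
\sum_{k=0}^{N-1}\sum_{h\in\mathcal H}\frac{2S_h}{N/X_h+k+\varepsilon_NN}\ \ge\ 2\sum_{h\in\mathcal H}S_h\log\frac{1+X_h}{1+\varepsilon_NX_h}.
$$

Since $X_h\le\delta^{-2s}$, (26) shows that the right side equals

$$
(1+o(1))\,4s\bar SH\int_\delta^1\log(1/x)\,dx. \tag{27}
$$

*Return to the ellipsoid.* On $\Theta$ we have $|r(k)|\le C_0$ for a constant $C_0$. Clipping $\hat r$ to $[-C_0,C_0]$ does not increase its error there. Under the prior, $r(k)$ is centered Gaussian with bounded variance. By Cauchy–Schwarz, the event $\theta\notin\Theta$ contributes at most $CNe^{-H/C}=o(1)$ to the Bayes risk of the clipped predictor.

Hence $\sup_\Theta J_N$ is at least (27), uniformly over controllers. Divide by $N^{1/(2s+1)}$, let $N\to\infty$, and then let $\delta\to0$. The limit is $C_*$. ∎

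**Remark 2.** The hypothesis in claim 3 of Theorem 1 is automatic when $n<\infty$ or $\mathcal Z$ is empty. If frequencies accumulate at a zero of the plant, the ideal input amplitudes $-\theta_h/R_h$ can themselves be unbounded. The other claims still hold in that case, but boundedness of $u$ is not asserted.

**Remark 3.** For $n<\infty$, claim 4 gives $J_N=O(N^\delta)$ for every $\delta>0$. We do not claim the logarithmic cost obtained in the settings of [10], [14], [15]. The exact optimality statement concerns $n=\infty$.

**Remark 4.** The bounds are uniform over disturbances for each fixed plant, but not over plants. Unlike the algorithm of [1], this controller processes data in windows, and its memory grows with time. The stage parameters were chosen to simplify the proofs, and they reach their asymptotic regime only at very long horizons.

## V. Case Study

We illustrate the theorems analytically. Consider a zero-mean periodic profile, such as the runout of a spinning disk, that is sampled asynchronously with the rotation. Then $\omega_h=h\omega$ and $n=\infty$. For integer $s$, A3 says that the $s$th derivative of the $2\pi$-periodic profile has mean square at most $2Q$.

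**Corollary 1.** *Fix a plant satisfying A1 and a noise satisfying A2, with variance $\sigma^2$. For almost every $\omega$, Theorem 1 holds for all $s>1/2$ and $Q>0$, with*

$$
C_*=4s\,\sigma^{\frac{4s}{2s+1}}\Big(\frac{(2s+1)Q}{2s}\Big)^{\frac1{2s+1}} .
$$

*If the noise is Gaussian with positive spectrum, this constant is minimax.*

*Proof.* Fix a rational $\nu>1$. The set of $\omega\in[0,2\pi)$ with $\mathrm{dist}(h\omega,\mathcal Z\cup\{0\})<h^{-\nu}$ has measure $O(h^{-\nu})$. The distance vanishes for some $h$ only on a countable set of $\omega$. By the Borel–Cantelli lemma, for almost every $\omega$ the distance is at least a positive multiple of $h^{-\nu}$ for all $h\ge1$.

The set $\mathcal Z$ is symmetric, and differences of the points $\pm h\omega$, $h\le H$, have the form $l\omega$ with $1\le|l|\le2H$. Taking $\nu$ close to one gives A4 for every $s>1/2$. Finally, $\omega/2\pi$ is irrational, so Weyl's equidistribution theorem gives $H^{-1}\sum_{h\le H}S(h\omega)\to\sigma^2$. ∎

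For an explicit instance, take

$$
R(z)=z^3(1-z)^2(1-2z),\qquad\omega=2\pi(\sqrt2-1).
$$

This plant has a three-sample delay, a non-minimum-phase zero, and a double zero at frequency zero, where the aliased harmonics accumulate. Assumption A4 holds with $\nu=1$, because $\sqrt2$ is badly approximable. For $s=1$ and Gaussian noise with positive spectrum, the controller achieves

$$
\sup_{\theta\in\Theta}J_N(\theta)\sim4\,\sigma^{4/3}(3QN/2)^{1/3}.
$$

This is also the minimax value for a known unit delay.

## VI. Conclusion

We constructed a feedforward controller that needs only the disturbance frequencies. Under A1–A4, it removes finitely or infinitely many sinusoids with probability one, without a plant model or any condition on its own estimates. In the Gaussian setting of Theorem 2, its residual energy matches the known-plant minimax value to first order. Multivariable plants, unknown fundamental frequencies and bounds for practical horizons are not covered here.
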